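# Size of exact formulations and complexity of exact algorithms for the inventory routing problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large a linear programming formulation of the multi-vehicle Inventory Routing Problem (IRP) must be in order to have no gap, and how fast the problem can be solved in the worst case. Consider $n$ customers, $H$ periods, integer demands and capacities, storage capacities at most $U$, and routing costs satisfying the triangle inequality. Let $\Lambda=\min\{H,\log_2U\}$. We give a dynamic program and a formulation without vehicle indices, both of size $5^{nH}(n+1)^{O(H)}$, for any fleet size and any magnitude of the data. Together with the classical recursion over inventory levels, this gives size and time $H\,2^{O(n\Lambda)}$.

We then show that the exponent $n\Lambda$ is optimal up to a constant factor, once $n$, $H$ and $U$ exceed an absolute constant. For formulations whose constraints do not depend on the costs, the lower bound is unconditional and holds whenever $\Lambda\le\sqrt{n/\log n}$. For algorithms, it holds for every fixed $H$ and $U$ under the Exponential Time Hypothesis. Both bounds use time-varying demands and a fleet proportional to $n$. Finally, for fixed $n\ge4$, time $U^{n-3-\varepsilon}\mathrm{poly}(H)$ is impossible under the Strong Exponential Time Hypothesis, whereas constant demand and production rates make the problem polynomial.

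**Keywords:** Inventory routing; aggregated formulation; extended formulation; dynamic programming; lower bounds.

## 1 Introduction

In the Inventory Routing Problem (IRP), a supplier decides when to visit its customers, how much to deliver, and how to group the visits into routes. Exact methods rely on branch-and-cut (see Archetti et al. (2007), Coelho and Laporte (2014), Manousakis et al. (2021)) or on branch-and-price (see Desaulniers et al. (2016)). Their success depends on the linear programming (LP) bound of the formulation used.

Archetti and Ljubić (2022) compared the standard formulations. They proved that the usual exponential families of cuts give the same bounds as compact flow models, and that a vehicle index does not improve the bound. They also observed that the IRP is harder in practice than the Capacitated Vehicle Routing Problem (CVRP), because the quantities are decisions. This leaves two questions. How large must a formulation be to close the gap? And how much difficulty comes from the fleet, the horizon and the quantities?

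For one period with given quantities, the answer is known up to a constant in the exponent. Dynamic programming solves the Traveling Salesman Problem (TSP) and the CVRP in time $2^{O(n)}$ (see Held and Karp (1962) and, for a recent improvement on the CVRP, Mai (2026)). Rothvoss (2017) proved that the TSP requires formulations of size $2^{\Omega(n)}$.

For the IRP, many special cases are NP-hard (see Baller et al. (2020)), but we know only two general upper bounds, both elementary. The first enumerates inventory vectors, and is exponential in $n\log U$. The second assigns a vehicle to every visit and solves a flow problem for each of the $(m+1)^{nH}$ assignments, where $m$ is the fleet size. For a large fleet this is $2^{\Theta(nH\log n)}$.

**Our contribution:** We determine the correct exponent; Table 1 lists the results and their conditions. The factor $\log n$ that comes from assigning vehicles can be removed, although routes of different periods interact through the quantities. In particular, the IRP with a fixed horizon is solvable in time $2^{O(n)}$, like the CVRP. On the other hand, the horizon multiplies the exponent until it reaches $\log U$.

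| Object | Bound | Conditions | Result |
|---|---|---|---|
| Size and time | $5^{nH}(n+1)^{O(H)}$ | none | Theorem 1 |
| Size and time | $H\,2^{O(n\Lambda)}$ | none | Corollary 1 |
| Time | $(n+H)^{O(n^2)}$ | constant rates | Corollary 2 |
| Size | at least $2^{\Omega(n\Lambda)}$ | $n,H,U\ge c_0$ and $\Lambda\le\sqrt{n/\log n}$ | Theorem 3 |
| Time | at least $2^{\Omega(n\Lambda)}$ | ETH, fixed $H,U\ge c_0$ | Theorem 4 |
| Time | not $U^{n-3-\varepsilon}\mathrm{poly}(H)$ | SETH, fixed $n\ge4$ | Theorem 5 |

Table 1: Worst-case bounds for the problem of Section 2, with $\Lambda=\min\{H,\log_2U\}$ and $c_0$ an absolute constant.

Our recursion follows the send-and-split method of Erickson et al. (1987) for concave-cost flows. Here the network is not given: it must be assembled from exponentially many capacitated routes. The passage from a recursion to an LP is due to Martin et al. (1990).

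The lower bound on formulations adapts the argument of Rothvoss (2017), in the information-theoretic style of Braun and Pokutta (2015) and Göös et al. (2018). Their theorems do not suffice as stated. The IRP objective has only $O(n^2)$ coefficients, too few for a complete graph on $nH$ vertices. The sparse instances of Göös et al. lose a logarithmic factor in the exponent, which cancels the whole gain when $H\le\log n$. Our bounds on running time are in the spirit of those for Subset Sum and Bin Packing (Abboud et al. (2022), Jansen et al. (2013), Bringmann et al. (2026)).

Section 2 defines the problem and Section 3 proves the upper bounds. Section 4 builds the instances used for the lower bounds of Section 5. Section 6 concludes.

## 2 Problem Definition

We use the notation of Archetti and Ljubić (2022). The set $N$ consists of the supplier $0$ and a set $N'$ of $n$ customers, and $T=\{1,\dots,H\}$. Vertex $i$ has initial inventory $I_{i0}$ and holding cost $h_i\ge0$. In period $t$, the supplier produces $r_{0t}$ and customer $i$ consumes $r_{it}$. Customer $i$ has storage capacity $U_i$, and $U\ge2$ bounds all these capacities. There are $m$ vehicles of capacity $\mathcal Q$. Routing costs $c_{ij}\ge0$ satisfy the triangle inequality. All data other than costs are nonnegative integers. We may assume that $m\le n$ and that $I_{i0},r_{it}\le U_i$ for every customer.

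A *plan* has at most $m$ routes in each period, each starting and ending at the supplier and delivering at most $\mathcal Q$. Each customer is visited at most once per period. The delivered quantities $Q_i^t\ge0$ must satisfy

$$I_{0t}=I_{0,t-1}+r_{0t}-\sum_{i\in N'}Q_i^t\ge0,\qquad t\in T,\tag{1a}$$

$$0\le I_{it}=I_{i,t-1}+Q_i^t-r_{it}\le U_i-r_{it},\qquad i\in N',\ t\in T.\tag{1b}$$

With $X_{ij}^t$ indicating the use of arc $(i,j)$ in period $t$, the objective is

$$\min\ \sum_{t\in T}\Big(\sum_{i,j}c_{ij}X_{ij}^t+\sum_{i\in N}h_iI_{it}\Big).\tag{2}$$

For fixed routes this is a minimum-cost flow problem, so the quantities can be taken integer (Lemma 2 of Archetti and Ljubić (2022)).

**Definition 1** *Fix all data except the costs. An exact formulation is a polyhedron $P$, with an affine map to the $(X,I)$ space, such that the minimum of (2) over $P$ equals the optimal value of the IRP for all admissible $c$ and $h$. Its size is the number of inequalities describing $P$.*

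Arbitrary auxiliary variables are allowed, and $P$ may exclude feasible plans. Running times in upper bounds count arithmetic operations on numbers of polynomial length. ETH and SETH denote the Exponential Time Hypothesis and its strong version (Impagliazzo and Paturi (2001)), both for deterministic algorithms. We write $x(S)=\sum_{s\in S}x_s$, and $\delta^+(S)$, $\delta^-(S)$ for the arcs leaving and entering $S$.

## 3 Exact Aggregated Formulations

### 3.1 Spanning Trees of Optimal Plans

The *inventory tree* $\mathcal T$ has node set $V=(N\times T)\cup\{\omega\}$. An arc from $(i,t)$ to $(i,t+1)$ carries $I_{it}$ with the bounds in (1), where $(i,H+1)$ stands for $\omega$. The net demand $d_{(i,t)}$ is $r_{it}$ for a customer and $-r_{0t}$ for the supplier, decreased by $I_{i0}$ when $t=1$. We choose $d_\omega$ so that $d(V)=0$.

Given a plan, add a *hub* for each route. The hub of a route of period $t$ has a *loading arc* from $(0,t)$ with bounds $[0,\mathcal Q]$. It also has a *delivery arc*, with bounds $[0,\infty)$, to $(i,t)$ for each customer $i$ on the route. Feasible quantities are exactly the feasible flows in this network.

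**Lemma 1** *Every feasible instance has an optimal plan whose network has a spanning tree with the following properties. The tree contains all delivery arcs, every inventory arc outside it is at one of its bounds, and every loading arc outside it carries $\mathcal Q$.*

**Proof** Take an optimal plan with as few visits as possible, and an extreme optimal flow for its routes. No delivery is zero, since such a visit could be skipped by the triangle inequality. The arcs strictly between their bounds form a forest, which contains all delivery arcs. Extend it to a spanning tree. All loads are positive, so a loading arc outside the tree carries $\mathcal Q$. ■

### 3.2 Region-Based Formulation

The flow entering a subtree is determined by its nodes, the bounds attained on its boundary, and a count of full loads. It does not depend on how the visits inside the subtree are divided among vehicles. We therefore record only this information.

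A *region* is a tuple $R=(S,\lambda,\kappa,\nu)$ in which:

- $S\subseteq V$, and $\lambda$ labels each arc of $\mathcal T$ with exactly one end in $S$ by one of its finite bounds;
- $\kappa\in\{-m,\dots,m\}^T$; node $(0,t)$ may set aside full loads, and $\kappa_t$ is the number of such loads used in the region minus the number set aside in it;
- $\nu\in\{0,\dots,m\}^T$ counts the completed routes.

Its *deficit* is
$$D(R)=d(S)+\lambda(\delta^+(S))-\lambda(\delta^-(S))-\mathcal Q\,\kappa(T).\tag{3}$$

Two regions are *compatible* if their node sets are disjoint and their labels agree on the arcs between them. Their sum $R_1+R_2$ has node set $S_1\cup S_2$, the inherited labels, and the sums of the counters. Clearly $D(R_1+R_2)=D(R_1)+D(R_2)$.

There are two kinds of states. A *node state* $[R,v,\beta]$ has a root $v\in S$, and $\beta\in\{0,1\}$ records whether $v$ is a customer node already on a route. A *path state* $[R,t,a,z,\gamma]$ represents an unfinished route of period $t$, running from $a\in N$ to $z\in N$. Here $\gamma\in\{0,1\}$ records whether the path contains the supplier, and we require $S\ne\emptyset$ or $\gamma=1$.

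States are derived by the following rules. In a rule with two premises, the regions must be compatible and $R=R_1+R_2$. All counters must stay in their ranges.

1. *Start.* Derive $[R,v,0]$ with $S=\{v\}$, any labels and zero counters, except that $\kappa_t\le0$ is arbitrary if $v=(0,t)$. Also derive the *full load* $[R,t,0,0,1]$, with $S=\emptyset$, $\kappa_t=1$ and all other counters zero.

2. *Store.* From $[R_1,v,\beta]$ and $[R_2,w,\beta']$, where an arc $e$ of $\mathcal T$ joins $v$ and $w$, derive $[R,v,\beta]$. The flow on $e$ is $\lambda_e+D(R_2)$ if $e=(v,w)$, and $\lambda_e-D(R_2)$ otherwise. It must respect the bounds of $e$.

3. *Stop.* From $[R,(i,t),0]$ with $i\in N'$ and $D(R)\ge0$, derive $[R,t,i,i,0]$ and deliver $D(R)$ to $i$. From $[R,(0,t),0]$ with $-\mathcal Q\le D(R)\le0$, derive $[R,t,0,0,1]$ and load $-D(R)$.

4. *Join.* From $[R_1,t,a_1,z_1,\gamma_1]$ and $[R_2,t,a_2,z_2,\gamma_2]$ with $\gamma_1+\gamma_2\le1$, derive $[R,t,a_1,z_2,\gamma_1+\gamma_2]$, using arc $(z_1,a_2)$.

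5. *Close.* From $[R_1,(i,t),0]$ and $[R_2,t,a,z,\gamma]$, complete a route with arcs $(i,a)$ and $(z,i)$, and increase $\nu_t$ by one.
   - If $i\in N'$, require $\gamma=1$ and $D(R_2)\le0$, deliver $-D(R_2)$ to $i$, and derive $[R,(i,t),1]$.
   - If $i=0$, require $\gamma=0$ and $0\le D(R_2)\le\mathcal Q$, load $D(R_2)$, and derive $[R,(0,t),0]$.

A rule with two premises also fixes every inventory arc between $S_1$ and $S_2$ at its label, except for the arc $e$ of Rule 2. The cost of a rule is the cost of the inventories and routing arcs it fixes. A state $[R,\omega,0]$ with $S=V$ and $\kappa=0$ is *final*.

**Lemma 2** *Every derivation of a final state defines a plan of the same cost. If the instance is feasible, some optimal plan arises in this way.*

**Proof** The proof has two parts.

*From derivations to plans.* Let the boundary arcs of the current region carry their labels. Define the deficit of a node as its net demand plus its outflow minus its inflow. A full load counts as outflow of $(0,t)$ when it is set aside. We maintain three properties:

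- all fixed flows respect their bounds, and every completed route delivers exactly its load;
- each customer node lies on at most one route or unfinished path, and a customer root with $\beta=0$ lies on none;
- every node of $S$ has zero deficit, except possibly the root of a node state.

Summing deficits over $S$ and using (3) identifies $D(R)$. In a node state it is the deficit of the root. In a path state it is the amount delivered on the unfinished path minus its load.

Hence Rule 2 cancels the deficit of $w$, Rule 3 cancels that of the root, and Rule 5 balances the new route. Since the node sets of two premises are disjoint, all rules preserve the three properties. In a final state, $D(R)=d(V)=0$, the loads set aside are exactly those used, and each period has at most $m$ routes. We thus have a plan.

*From plans to derivations.* Root the tree of Lemma 1 at $\omega$. Label the inventory arcs outside the tree by their flows, and those in the tree by $0$. Let $(0,t)$ set aside one full load for each loading arc of period $t$ outside the tree. Each subtree rooted in $V$ then defines a region. By flow conservation, its deficit is the net flow entering through the arc to its parent.

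We derive the corresponding states from the leaves upwards. Start a node $v\in V$ by Rule 1, and attach each child in $V$ by Rule 2. If a child is a hub, then every customer of its route other than $v$ is a child of that hub. Turn these children into stops by Rule 3. The supplier of the route is $v$ itself, or a child of the hub, or is represented by a full load; in the second case apply Rule 3 to it too. Join the stops in the cyclic order of the route, beginning after $v$, and apply Rule 5.

A customer node is adjacent to at most one hub, so the conditions on $\beta$ hold. All other conditions hold because the rules reproduce the routes and flows of the plan. ■

**Theorem 1** *The IRP can be solved in $5^{nH}(n+1)^{O(H)}$ operations, and it has an exact formulation of this size.*

**Proof** Ignoring counters, a compatible pair of regions is a coloring of $V$ with three colors, together with a label on each arc whose ends have different colors. Count these outwards from $\omega$, which has three choices. A customer arc gives at most $1+2\cdot2=5$ choices, and a supplier arc gives $1+2=3$. There are thus at most $3^{H+1}5^{nH}$ pairs. The counters contribute a factor $((2m+1)(m+1))^{2H}$, and the remaining data a polynomial factor. This bounds the number of rule instances.

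Give a node state the rank $2(|S|+\nu(T))$, and a path state the rank $2(|S|+\nu(T)+\gamma)+1$. Every conclusion has higher rank than its premises. We can therefore compute, in order of rank, the least cost $F(s)$ of a derivation of each state $s$. Discard underivable states and the rules involving them. Add a goal state, derived at no cost from any final state. By Lemma 2, $F(\text{goal})$ is the optimal value.

Introduce a variable $y_\pi\ge0$ for each rule instance $\pi$, with constraints
$$\sum_{\pi\text{ concludes }s}y_\pi-\sum_{\pi\text{ has premise }s}y_\pi=\begin{cases}1&\text{if $s$ is the goal,}\\0&\text{otherwise.}\end{cases}\tag{4}$$
Let $X$ and $I$ be the sums of the values fixed by the rules, weighted by $y$. Neither (4) nor this map depends on the costs.

The rule counts of any derivation of the goal satisfy (4). Conversely, the cost of a rule is at least the value of $F$ at its conclusion minus the sum of its values at the premises. Multiplying by $y_\pi$ and summing shows that every solution of (4) costs at least $F(\text{goal})$. ■

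**Remark 1** The models of Archetti and Ljubić (2022) also bound each delivery by the remaining demand of the customer. To include such bounds, let routes deliver to a new leaf attached to $(i,t)$ by an arc with the required capacity. The same proof applies with $25$ in place of $5$. Our lower bounds hold with or without this restriction, because the plans we construct end with empty customer inventories.

### 3.3 Bounded Storage and Constant Rates

**Corollary 1** *The IRP can be solved in $H\,2^{O(n\Lambda)}$ operations, and it has an exact formulation of this size.*

**Proof** If $H\le\log_2U$, use Theorem 1. Otherwise use the classical recursion. Its state consists of the period, the integer customer inventories, the set of customers visited in the period, the position of the current vehicle, the amount it has delivered, and the number of routes used. The supplier's inventory is determined by the state.

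A transition moves the vehicle, delivers one unit, or ends the period. This gives a shortest path problem in an acyclic network with $O(n^4HU(2U+2)^n)$ arcs, whose flow formulation is exact. ■

**Corollary 2** *If $r_{it}=r_i$ for all $i\in N$ and $t\in T$, the IRP can be solved in $(n+H)^{O(n^2)}$ operations.*

**Proof** In the second part of the proof of Lemma 2, each inventory is a bound or equals $\pm D(R)$ for some region. By (3), it is an integer combination of the $3n+3$ numbers $I_{i0},r_i,U_i,\mathcal Q$, with coefficients of absolute value $O(nH)$. This leaves $(n+H)^{O(n^2)}$ candidate inventory vectors per period. Two consecutive vectors determine the deliveries, which can be routed optimally by enumeration in $n^{O(n)}$ steps. A shortest path through the candidates gives an optimal plan. ■

## 4 Register Systems

We now show that $n$ customers can perform $\Theta(n)$ elementary operations per period and accumulate the results in their inventories. The difficulty is that the same routing costs must serve in all periods.

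**Definition 2** *A register system has $q$ registers, a target $g\in\mathbb Z^q$ with zero sum, and a sequence of stages. A stage is a set of switches or a set of exchanges, acting on pairwise disjoint sets of registers.*

- *A switch is a nonzero vector $a\in\mathbb Z^q$ with zero sum, acting on its support. It is either added to the registers or skipped.*
- *An exchange has a positive integer amount $w$ and two disjoint sets of equal size, the givers and the takers. One chooses a matching between them, possibly empty, and moves $w$ from giver to taker in each pair.*

*No register is a giver in one exchange and a taker in another. A solution is a set of choices with total effect $g$.*

The system is *$A$-bounded*, for an integer $A\ge1$, if every switch has $\|a\|_1\le A$ and, for every register $i$, both $|g_i|$ and the sum of the absolute changes that $i$ can undergo are at most $A$.

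### 4.1 Simulation by Inventory Routing

**Lemma 3** *Consider an $A$-bounded system with $\sigma$ stages, each having at most $p$ switches or at most $\sigma$ exchanges. Let every switch act on at most $s$ registers, and let $q'$ registers occur in exchanges. In polynomial time one can construct an integer $C^*$ and an IRP instance with*
$$n=q+q'+2p,\qquad m=q,\qquad H=O(s\sigma),\qquad U=O(s\sigma A),$$
*symmetric routing costs in $\{2,3\}$ and holding costs in $\{0,1\}$, such that:*

*(a) Every plan costs at least $C^*$, and some plan costs $C^*$ if and only if the system has a solution.*

*(b) Every register is a customer, and every taker $i$ has a further customer $\hat\imath$. For a taker $i$ and a giver $j$ of a common exchange, $c_{\hat\imath j}=2$. Put $Y_{ij}=\sum_t(X^t_{\hat\imath j}+X^t_{j\hat\imath})$. The vectors $Y$ of the plans of cost $C^*$ are exactly the vectors that count, in a solution, how often $i$ is matched with $j$.*

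**Proof** *Step 1: replacing switches.* We build a sequence of *rounds*. A round first adds prescribed integers to the registers, and then performs exchanges on disjoint sets of registers. All registers start at $A$. A run is *legal* if no value ever becomes negative.

A stage of exchanges is one round. A stage of switches takes $s+1$ rounds. For a switch $a$ with support $i_1,\dots,i_k$, put $i_{k+1}=i_1$ and proceed as follows:

- round $1$ adds $4A$ to $i_1$;
- round $j\le k$ has an exchange with giver $i_j$, taker $i_{j+1}$ and amount $4A-(a_{i_1}+\dots+a_{i_j})\in[3A,5A]$;
- round $s+1$ subtracts $4A$ from $i_1$.

By induction, all values lie in $[0,2A]$ at the start of a stage. Thus exchange $j\ge2$ can legally take place only if exchange $j-1$ did. If exchange $1$ takes place but exchange $k$ does not, then $i_1$ holds at most $2A$ when $4A$ is subtracted. Hence all or none of the exchanges take place, with effect $a$ or $0$, and both options are legal.

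After the last round, subtract $A+g_i$ from each register $i$. The values now sum to zero, so they are nonnegative only if all vanish. Legal runs therefore correspond to solutions. There are $L\le(s+1)\sigma$ rounds. All amounts, prescribed changes and values in legal runs are at most $B=7A$ in absolute value.

*Step 2: customers and costs.* The customers are the registers and some *helpers*. Each register $i$ occurring in an original exchange has a private helper $\hat\imath$, used in those exchanges. There are also $p$ pairs of helpers. Distinct switches of a stage receive distinct pairs, and a pair serves all exchanges that replace its switch. Thus, in each round, every active register has its own helper.

Call a helper *close* to a register if, in some round, it is the helper of that register or of a register on the opposite side of the same exchange. An arc costs $2$ if it touches the supplier or joins a helper and a close register. Other arcs cost $3$. Holding costs are $1$ at helpers and $0$ elsewhere.

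The helper of a taker is close to no other taker of the same exchange. For original exchanges this follows from Definition 2, and the remaining exchanges have only one taker.

Let $\chi=4L+1$. We color the exchanges of each round with $1,\dots,\chi$ so that

$(\ast)$ an active helper and an active register that are close and have the same color belong to the same exchange.

In an original stage of exchanges, use distinct colors. In any other round, draw an arc from one exchange to another if a helper of the first is close to a register of the second. Outdegrees are at most $2L$. Hence every subgraph has a vertex of degree at most $4L$, and $\chi$ colors suffice.

*Step 3: demands.* Put
$$\tau_c=4B(\chi+c),\qquad \mathcal Q=24\chi B,\qquad U_i=\mathcal Q+B,\qquad H=2L+1.$$
The supplier produces $q\mathcal Q$ in each period. Registers start with inventory $A$, and helpers with $0$. In each period, register $i$ has demand $\mathcal Q-\alpha_i$, defined as follows.

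- In period $2j-1$, $\alpha_i$ is the prescribed change of round $j$. In period $H$ it is $-(A+g_i)$.
- In period $2j$, consider an exchange of round $j$ with color $c$ and amount $w$. Its givers have $\alpha_i=\tau_c$, and its takers have $\alpha_i=\tau_c+w$. The helper of $i$ has demand $\alpha_i$. Inactive registers have $\alpha_i=0$.

All other helper demands are zero. Let $C^*=4qH+2k_0$, where $k_0$ is the number of positive helper demands.

*Step 4: from runs to plans.* Give each register a full vehicle in every period. Each active helper receives its demand from the vehicle of its own register, except that the helpers of a matched pair trade places. The register receives the rest of the load. Register inventories then equal the values in the run, and (1b) holds since these lie in $[0,B]$. The plan costs $C^*$ and has the required vector $Y$.

*Step 5: from plans to runs.* By (1b), in any plan a register holds at most $2B$ after an odd period and at most $(8\chi+2)B$ after an even period. It therefore needs at least $\mathcal Q-(8\chi+3)B>\mathcal Q/2$ in every period. So each of the $q$ vehicles serves exactly one register in every period.

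Every arc costs at least $2$. A positive helper demand requires either a visit, which adds an arc, or an inventory of at least $8B$ at the end of the previous period. Thus the plan costs at least $C^*$. Equality forces all arcs to cost $2$, helpers to hold no inventory, and helpers to be visited exactly when their demand is positive.

Assume equality, and consider an even period. The helpers on the vehicle of register $i$ have total demand at most $\alpha_i+2B$. An inactive register therefore travels with no helper. Since $\tau_c+3B<\min\{\tau_{c+1},2\tau_1\}$, a register of color $c$ travels with at most one helper, whose color is at most $c$.

Each color has equally many active helpers and active registers. Hence every active register travels with exactly one helper, of its own color. By $(\ast)$, this helper belongs to the same exchange.

A taker's helper thus travels with that taker or with a giver, and this defines a matching. Matched givers carry a helper of demand $\tau_c+w$, and matched takers carry one of demand $\tau_c$. By induction over periods, the vehicle capacity implies that each register's inventory is at most its value in the resulting run. Inventories are nonnegative, so the run is legal, and $Y$ counts its matched pairs. ■

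### 4.2 Packing Equations into Registers

Fix a constant $c$. Call a system of equations in binary variables *sparse* if its coefficients are in $\{0,1\}$, its right-hand sides are in $\{0,\dots,c\}$, each equation has at most $c$ variables, and each variable occurs in between $1$ and $c$ equations.

**Lemma 4** *For every integer $b\ge1$, a sparse system of $E$ equations is equivalent to a $2^{O(b)}$-bounded register system with one switch per variable, $2\lceil E/b\rceil$ registers and $O(b)$ stages. Each switch acts on at most $2c$ registers.*

**Proof** Split the equations into groups of at most $b$. Within a group, multiply the equations by $1,c+1,(c+1)^2,\dots$ and add them. No carries occur, so the sum is equivalent to the group. Use one register for this equation and one for its negative. The columns are the switches, and the right-hand side is the target.

Each register is acted on by at most $cb$ switches. A switch therefore shares a register with $O(b)$ others, and greedy coloring gives $O(b)$ stages. ■

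## 5 Lower Bounds

### 5.1 Exact Formulations

Let $G_{b,\ell}$ be the graph with $3\ell$ vertices of each *type* $(x,y,z)\in\mathbb Z_b^3$. A *line* is the set of $3b\ell$ vertices obtained by fixing two coordinates of the type. Its *direction* is the free coordinate. Two vertices are adjacent if they lie on a common line.

**Theorem 2** *There are constants $C,\delta>0$ such that, if $\ell\ge C\log(2b)$, every polyhedron with an affine image equal to the matching polytope of $G_{b,\ell}$ needs at least $2^{\delta b^3\ell}$ inequalities.*

The proof is in the Appendix.

**Theorem 3** *There are constants $c_0,\delta>0$ with the following property. For all $n,H,U\ge c_0$, there are IRP data with at most $n$ customers, at most $H$ periods and storage capacities at most $U$, for which every exact formulation has size at least*
$$2^{\delta n\min\{H,\ \log_2U,\ \sqrt{n/\log n}\}}.$$
*This holds even if exactness is required only for symmetric routing costs.*

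**Proof** We first describe the matchings of $G=G_{b,\ell}$ by a register system.

For each direction $k$ and each $y\in\mathbb Z_b$, create a class of $3b\ell$ takers and a class of $3b\ell$ givers, both indexed by $(k,y)$. A line of direction $k$ with fixed coordinates $(y,z)$ gives an exchange between taker class $(k,y)$ and giver class $(k,z)$. In this exchange, identify each of the two classes with the vertices of the line. Its amount is $2^\theta$, where $\theta=(y+z)\bmod b$.

The $b$ exchanges with the same $k$ and $\theta$ form a stage. Each register occurs once with each amount $1,2,\dots,2^{b-1}$. Each taker–giver pair occurs in at most one exchange.

Give each of these registers a *mirror*, and repeat all these stages on the mirrors with givers and takers interchanged. All registers introduced so far have target zero.

For each vertex $v$, introduce binary variables $u_{vk},u'_{vk}$ for $k=1,2,3$, a binary slack $s_v$, and the equation
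$$\sum_{k=1}^3(u_{vk}+u'_{vk})+s_v=1.\tag{5}$$
Pack these equations as in Lemma 4, and extend the switches as follows. Let $2^\theta$ be the amount of the line through $v$ in direction $k$. The switch $u_{vk}$ also moves $2^\theta$ from the taker representing $v$ on that line to its mirror. The switch $u'_{vk}$ also moves $2^\theta$ from the mirror of the giver representing $v$ to that giver.

Supports remain bounded and each register meets $O(b)$ switches, so $O(b)$ stages still suffice. The system has $O(b^2\ell)$ registers and is $2^{O(b)}$-bounded.

In a solution, uniqueness of binary expansions shows that $u_{vk}=1$ exactly when $v$ is matched as a taker in direction $k$. The same holds for $u'_{vk}$ and givers. By (5), the pairs matched outside the mirrors form a matching of $G$. Conversely, every matching arises: orient each edge, choose a line containing it, and repeat the same pairs on the mirrors.

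Lemma 3 gives IRP data with $O(b^2\ell)$ customers, $O(b)$ periods and capacities $2^{O(b)}$. For an edge $e$ of $G$, let $x_e$ be the sum of $Y_{ij}$ over the non-mirror pairs representing $e$. The vectors $x$ of the plans of cost $C^*$ are exactly the incidence vectors of matchings.

Let $z$ denote objective (2) with the costs of Lemma 3. Take $w\in[-1,1]^{E(G)}$, and let $\mu(w)$ be the maximum weight of a matching. Each pair of customers contributes to at most one $x_e$. Thus, for a sufficiently small $\varepsilon>0$ independent of $w$, the function $z-\varepsilon\,w\cdot x$ is an objective (2) with symmetric routing costs in $[3/2,3]$. Such costs satisfy the triangle inequality.

For fixed routes the minimum of $z$ is an integer. We choose $\varepsilon$ so that $|\varepsilon\,w\cdot x|<1/2$ on all plans. The optimal value of the perturbed instance is then $C^*-\varepsilon\mu(w)$.

Let $P$ be an exact formulation and put $P_0=\{p\in P:z(p)=C^*\}$. Exactness gives, for all $p\in P$,
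$$z(p)-C^*\ge0,\qquad z(p)-C^*\ge\varepsilon\,(w\cdot x(p)-\mu(w)).\tag{6}$$
Hence $w\cdot x\le\mu(w)$ on $P_0$. A minimizer $p$ for the weights $w/2$ satisfies
$$z(p)-C^*=\tfrac\varepsilon2\,(w\cdot x(p)-\mu(w)).$$
By (6), both sides vanish. So $\max_{P_0}w\cdot x=\mu(w)$ for every $w$, and $x(P_0)$ is the matching polytope of $G$. Theorem 2 therefore bounds the size of $P$.

Finally, take $b=\lfloor\eta\min\{\Lambda,\sqrt{n/\log n}\}\rfloor$ and $\ell=\lfloor\eta n/b^2\rfloor$, with $\eta$ a small constant and $c_0$ large. The data meet the three size limits, $\ell\ge C\log(2b)$, and $b^3\ell=\Omega(nb)$. ■

For example, with $H=\lceil\log_2n\rceil$ and $U=n$, the worst-case size of an exact formulation is $n^{\Theta(n)}$.

### 5.2 Exact Algorithms

**Theorem 4** *Assume ETH. There are constants $c_0,\delta>0$ such that, for all fixed $H,U\ge c_0$, the IRP with at most $H$ periods and storage capacities at most $U$ cannot be solved in time $O(2^{\delta n\Lambda})$.*

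**Proof** By Impagliazzo et al. (2001), ETH gives constants $c$ and $\delta_0>0$ such that 3-SAT with $k$ variables, each in at most $c$ clauses, cannot be solved in time $O(2^{\delta_0k})$.

Write $x+\bar x=1$ for each variable. For a clause with $j$ literals, require the literals and $j-1$ new binary slacks to sum to $j$. This is a sparse system with $O(k)$ equations.

Apply Lemmas 4 and 3 with $b=\lfloor\eta\Lambda\rfloor\ge1$, where the constant $\eta$ is small enough for the limits $H$ and $U$ to hold. Then $n=O(k/b+1)$, so $n\Lambda=O(k+\Lambda)$ with a constant independent of $H$ and $U$. An algorithm with a sufficiently small $\delta$ would contradict the choice of $\delta_0$. ■

For fixed $n$, the recursion in Corollary 1 takes $O(HU^{n+1})$ operations. Its exponent is optimal up to an additive constant.

**Theorem 5** *Assume SETH. For every fixed $n\ge4$ and $\varepsilon\in(0,1)$, the IRP with $n$ customers cannot be solved in time $U^{n-3-\varepsilon}\mathrm{poly}(H)$, even with routing costs in $\{2,3\}$ and holding costs in $\{0,1\}$.*

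**Proof** Abboud et al. (2022) proved that, under SETH, Subset Sum with $k$ positive integers and target $W$ cannot be solved in time $W^{1-\varepsilon'}\mathrm{poly}(k)$ for any $\varepsilon'>0$. We may assume that no integer exceeds $W$.

Put $d=n-3$, and write the integers with $d$ digits in base $\beta=\lfloor W^{1/d}\rfloor+1$. A subset sums to $W$ exactly when its vector $g$ of digit sums satisfies $\sum_{j=0}^{d-1}g_j\beta^j=W$. There are at most $k^d$ candidates for $g$, because $g_j<k\beta$ and its residue modulo $\beta$ is determined by the preceding entries.

For each candidate, use one register per digit and one more that makes all sums zero. Each integer becomes a switch in a stage of its own. Lemma 3 gives an instance with $d+3=n$ customers, $H=O(k)$ and $U=O(k^2W^{1/d})$. The assumed algorithm would solve Subset Sum in time $W^{1-\varepsilon/d}\mathrm{poly}(k)$. ■

## 6 Conclusions

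Archetti and Ljubić showed that a vehicle index does not strengthen the standard relaxations of the IRP. We have shown that the gap can be closed entirely without one, at a size of $2^{O(nH)}$ for every fleet. Under the conditions of Table 1, the exponent $n\min\{H,\log U\}$ is the right one both for formulations and for algorithms. These are worst-case results, and we make no claim about performance on benchmark instances.

Several questions remain open. Theorem 3 does not match the upper bound when both $H$ and $\log U$ grow faster than $\sqrt{n/\log n}$. Our lower bounds do not cover a fixed fleet with a growing number of customers. They also need time-varying demands, and we do not know whether the exponent in Corollary 2 can be reduced.

## 7 Appendix

**Proof of Theorem 2.** For a vertex set $W$ of odd size and a matching $M$, let $s(W,M)$ be the number of vertices of $W$ not matched inside $W$, minus one. This is twice the slack of the odd-set inequality. By the factorization theorem of Yannakakis (1991), an extended formulation with $\rho-1$ inequalities gives nonnegative functions $f_r,g_r$ with
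$$s(W,M)=\sum_{r=1}^{\rho}f_r(W)g_r(M).$$
Put $k=39$. As in Rothvoss (2017), we compare pairs with one, three and $k$ unmatched vertices.

*Step 1: a random structure.* Divide the vertices of each type, once and for all, into $\ell$ *singles* and $\ell$ pairs of *twins*. Let $M_0$ be the matching that joins each twin to its partner.

A *link* between singles $u$ and $v$ consists of two pairs of twins $a,a'$ and $c,c'$ such that $u,a,a',c,c',v$ is a path. To *activate* it, replace $aa',cc'$ in the matching by $ua,a'c,c'v$. A *cluster* is a set of singles, called terminals, together with disjoint links between all pairs of them. A *pairing* is a set of disjoint pairs of terminals, possibly empty.

Let $\nu=\lfloor b^3\ell/(8k^2)\rfloor$. We sample $\nu$ clusters with $k-3$ ordered terminals each, called *blocks*, and a *core* cluster with three terminals. We also choose a uniform index $J\in\{1,\dots,\nu\}$, and extra links that turn the core and block $J$ into a cluster $K$ with $k$ terminals. The sampling is as follows.

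- All terminals receive independent uniform types.
- For each link, a fair coin orders its ends. If their types are $(x,y,z)$ and $(x',y',z')$, its two pairs of twins receive types $(x',y,z)$ and $(x',y',z)$. Each of these types is uniform.
- Let $\mathcal E$ be the event that each type is requested at most $\ell$ times, counting singles and pairs of twins. On $\mathcal E$, choose distinct singles and pairs of the requested types uniformly at random.

Let $\mathcal E'$ be the event that the blocks and the core request each type at most $\ell/2$ times. The extra links make $6(k-3)\le\ell/2$ requests, so $\mathcal E'\subseteq\mathcal E$.

The blocks and the core are independent, and each makes at most $k^2$ requests. The expected number of their requests for a given type is at most $(\nu+1)k^2/b^3\le\ell/4$. For large $C$, the Chernoff bound gives
$$\Pr[\mathcal E']\ge1-b^3e^{-\ell/(12k^2)}\ge0.9.$$

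Let $\Phi$ record the blocks and the core, without the extra links. Given $\mathcal E'$, the index $J$ is uniform and independent of $\Phi$. Indeed, given its types, $\Phi$ is placed uniformly whatever the extra requests are.

*Step 2: sets and matchings.* A state of block $j$ is a pair $(\alpha_j,P_j)$, with $\alpha_j\in\{0,1\}$ and $P_j$ a pairing. Given states for all blocks, define $W$ and $M$ as follows.

- $W$ contains the terminals of the core and of the blocks with $\alpha_j=1$. It also contains all twins of the graph, except those of the blocks with $\alpha_j=0$.
- $M$ is obtained from $M_0$ by activating the links of all $P_j$.

Since $k-3$ is even, $|W|$ is odd. Let $P^*$ be the perfect pairing of consecutive terminals of a block. Choose independent uniform *modes* $\Delta_j\in\{1,2\}$, and then independent states. In mode 1, $\alpha_j$ is uniform and $P_j=P^*$. In mode 2, $\alpha_j=0$ and $P_j$ is a uniform pairing. In either mode, block $j$ contributes no unmatched vertex to $W$, so $s(W,M)=2$.

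Let $\Psi$ record $J$, the other blocks and their modes, and the cluster $K$ with its terminals unordered. The sampling treats the $k$ terminals of $K$ symmetrically. Hence, given $\mathcal E$ and $\Psi$, the core is a uniform triple of these terminals.

Fix $\Psi$, and draw the states of the other blocks according to their modes. Outside $K$, define the set and the matching as above. Inside $K$, use the following choices.

- For a triple $\Theta$ of terminals, $W_\Theta$ contains $\Theta$ and all links with an end in $\Theta$.
- $W_K$ contains all of $K$.
- For a pairing $P$ of $K$, the matching $M_P$ activates the links of $P$.

Write $\bar f_r(\Theta)$, $\bar f_r(K)$ and $\bar g_r(P)$ for the expectations of $f_r(W_\Theta)$, $f_r(W_K)$ and $g_r(M_P)$. In each other block, only one of $\alpha_j$ and $P_j$ is random. The set and the matching are therefore independent, and
$$\sum_r\bar f_r(K)\bar g_r(\emptyset)=k-1,\qquad \sum_r\bar f_r(\Theta)\bar g_r(\{uv\})=0\quad\text{for distinct }u,v\in\Theta.\tag{7}$$

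Call $r$ *good* for $\Theta$ if
$$\bar f_r(\Theta)>0,\qquad \bar f_r(K)\ge\tfrac12\bar f_r(\Theta),\qquad \bar g_r(\{uv\})>0\ \text{ for all distinct terminals }u,v\notin\Theta.$$
With $\Theta$ equal to the core, put
$$\Gamma=\tfrac12\sum_{r\text{ good for }\Theta}\bar f_r(\Theta)\bar g_r(\emptyset).$$

*Step 3: an upper bound on $\Gamma$.* If $r$ is good for $\Theta$ and for $\Theta'$, then $|\Theta\cap\Theta'|\ge2$. Otherwise two elements of $\Theta\setminus\Theta'$ would contradict the second equation in (7). So each $r$ is good for at most $3k$ triples. Averaging over the core gives
$$\mathbb E[\Gamma\mid\mathcal E]\le\frac{3k}{\binom k3}\,(k-1)=\frac{18}{k-2}<\frac12.\tag{8}$$

*Step 4: a lower bound on $\Gamma$.* Condition on $\mathcal E'$. Draw the states of all blocks, and then draw $r$ with probability $f_r(W)g_r(M)/2$.

The states are independent given $\Phi$ and $\Delta$. Hence the conditional mutual informations between $r$ and the individual states sum to at most $\log\rho$. Since $J$ is uniform and independent of all these variables,
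$$I\big(r;(\alpha_J,P_J)\mid\Phi,\Delta,J\big)\le\frac{\log\rho}{\nu}.\tag{9}$$

Fix $\Phi$, $J$ and the modes of the other blocks. Given the state $(\alpha,P)$ of block $J$, the law $\pi_{\alpha,P}$ of $r$ does not depend on $\Delta_J$. It is
$$\pi_{0,P}(r)=\tfrac12\bar f_r(\Theta)\bar g_r(P),\qquad \pi_{1,P^*}(r)=\tfrac12\bar f_r(K)\bar g_r(P^*),$$
where $\Theta$ is the core. The extra links do not affect these laws: like all unused twins, they lie in $W$ and are matched as in $M_0$.

Each mode, and each state within a mode, has probability bounded below by an absolute constant. Thus (9), Pinsker's inequality and Jensen's inequality give $\varepsilon=O(\sqrt{(\log\rho)/\nu})$ such that
$$\mathbb E\,\|\pi_{0,P}-\pi_{0,\emptyset}\|_1\le\varepsilon\ \text{ for every }P,\qquad \mathbb E\,\|\pi_{1,P^*}-\pi_{0,P^*}\|_1\le\varepsilon.$$

Now $\Gamma$ is the probability under $\pi_{0,\emptyset}$ that $r$ is good. We bound the expected probability of each way to fail.

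- The event $\bar f_r(\Theta)=0$ has probability zero.
- The event $\bar g_r(\{uv\})=0$ has probability zero under $\pi_{0,\{uv\}}$. It contributes at most $\varepsilon$ for each pair $uv$.
- Let $F$ be the event $\bar f_r(K)<\bar f_r(\Theta)/2$. Then $\pi_{1,P^*}(F)\le\pi_{0,P^*}(F)/2$. Hence $\mathbb E\,\pi_{0,P^*}(F)\le2\varepsilon$ and $\mathbb E\,\pi_{0,\emptyset}(F)\le3\varepsilon$.

Therefore $\mathbb E[\Gamma\mid\mathcal E']\ge1-k^2\varepsilon$. Since $\Gamma\ge0$ and $\Pr[\mathcal E']\ge0.9$, inequality (8) gives $0.9(1-k^2\varepsilon)<1/2$. Thus $\varepsilon$ is bounded below by a positive constant, and $\log\rho=\Omega(\nu)=\Omega(b^3\ell)$. ■
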